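\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\pf}{\noindent\underline{Proof:} }
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\title{Convergence Suffices: Exact Sampling and Deterministic Counting for Random Fields of Large Girth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Loopy belief propagation (LBP) returns only an approximation when it converges. Algorithms that reach arbitrary accuracy have generally needed more than convergence, namely decay of correlations after any set of labels has been fixed. This paper shows that convergence alone suffices on bounded-degree graphs of large constant girth. For any graphical model with bounded dependence across its edges, if parallel LBP converges at a geometric rate from every initialisation, then the model can be sampled exactly in linear expected time and its partition function has a deterministic fully polynomial approximation scheme. The derivatives of LBP are also exponentially accurate in the girth. Any fixed number of labels, higher-order terms and hard constraints are allowed. In particular, proper $q$-colourings of large-girth graphs of maximum degree $\Delta$ can be sampled and approximately counted for all $q\ge\Delta+1$, which is the entire uniqueness regime of the tree.
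\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{} pairwise graphical model gives each labelling $x$ of the vertices of a graph $G=(V,E)$ the probability
\begin{equation*}
P[x]=\frac1Z\prod_{v\in V}a_v(x_v)\prod_{uv\in E}A_{uv}(x_u,x_v).
\end{equation*}
The $a_v>0$ are \textit{bias terms}, the $A_{uv}\ge0$ are \textit{interaction terms} and $Z$ is the \textit{partition function}. Conditional random fields (CRFs) for segmentation have this form, as do Potts models and proper colourings. The basic tasks are to compute $Z$, to compute marginals and to draw samples.

The standard heuristic is loopy belief propagation (LBP) \cite{pearl}, and much of its theory concerns convergence \cite{tj,mk}. Recently, Baxter \cite{baxter} gave constraints under which parallel LBP converges geometrically on multi-label CRFs, and used this convergence to differentiate the fixed point inside a neural network. Convergence also says something about the true distribution. From all boundary conditions on the computation tree, it amounts to uniqueness of the Gibbs measure, or \textit{weak spatial mixing}, and it makes the LBP marginals nearly correct when $G$ has no short cycles \cite{tj}. However, the error on a given graph is fixed, and the resulting estimate of $Z$ can be wrong by a factor exponential in $|V|$.

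One would like to know whether uniqueness makes accurate inference tractable. For the hard-core model it does \cite{weitz}, and beyond uniqueness the problem is NP-hard \cite{sly}. The hardness extends to colourings and antiferromagnetic Potts models with an even number of labels \cite{gsv}. The algorithmic side has been more difficult, even for large girth. Chen \textit{et al.} \cite{clmm} transfer decay of correlations from trees to graphs of large constant girth, and their result has been derandomised \cite{cfgzz}. This method needs \textit{strong spatial mixing}, which is decay that survives the fixing of arbitrary labels. It handles $q$-colourings of graphs of maximum degree $\Delta$ for $q\ge\Delta+3$, whereas uniqueness holds for $q\ge\Delta+1$ \cite{jonasson}. The gap between the two notions can be very large. For independent sets in $k$-uniform hypergraphs, uniqueness holds up to degrees of order $2^k/k$, but strong spatial mixing fails at degree six \cite{bgggs}.

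Other approaches give less accuracy or need other assumptions. Bandyopadhyay and Gamarnik \cite{bg} estimate $\ln Z$ to within $o(|V|)$ for $q\ge\Delta+1$ as the girth tends to infinity. Efthymiou \cite{efthymiou} samples colourings close to the uniqueness threshold when the graph is random. Loop expansions \cite{cc,midha} correct LBP systematically, provided that the loop weights decay fast enough.

\subsection{Contributions}
This paper removes the need for strong spatial mixing. On graphs of large constant girth, geometric convergence of LBP for the given biases yields a linear-time exact sampler and a deterministic fully polynomial approximation scheme.

The main idea concerns labels that an algorithm is forced to reveal. The model near such labels may have strong correlations, and we never try to control them. We instead cut the region out, removing one at a time the edges on a distant surface and replacing each by its fixed-point messages. This replacement preserves the convergence of LBP. A removal may reveal more labels, but so rarely that the process dies out.

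Several ingredients come from earlier work. The reparameterisation around a fixed point is from \cite{wjw,cc}. Adding edges one at a time and discarding a spoiled region is the principle of the randomness recycler \cite{fh}, and our randomised correction is related to the filter of \cite{fgy}. The induction on ratios of partition functions follows Dobrushin \cite{dobrushin}.

Section \ref{sec:main} proves the general theorem. Section \ref{sec:potts} applies it to Potts models and colourings, and Section \ref{sec:other} treats hypergraphs and image lattices. Two estimates are proved in the appendices.

\section{Convergent belief propagation and exact inference}\label{sec:main}
Let $G$ have $n$ vertices and maximum degree at most $\Delta\ge2$, with at most $q$ labels per vertex. Higher-order terms are included by making each one a vertex whose labels are tuples. Parallel LBP updates all messages at once, each up to a positive scalar:
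\begin{equation*}
R_{u\to v}(y)\gets\sum_xA_{uv}(x,y)\,a_u(x)\prod_{z\in\mathcal N(u)\setminus\{v\}}R_{z\to u}(x).
\end{equation*}
Let $R^*$ be a fixed point with positive entries, and let $b_v\propto a_v\prod_uR^*_{u\to v}$ be its marginal estimates. Write $\Ex$ for expectation over independent labels $X_v\sim b_v$. For an edge $e=uv$, define $\chi_e$ by
\begin{equation*}
1+\chi_e(x,y)\propto\frac{A_{uv}(x,y)}{R^*_{v\to u}(x)R^*_{u\to v}(y)},\qquad \Ex\chi_e=0.
\end{equation*}
The fixed-point equation then reads $\Ex[\chi_e\mid X_u]=\Ex[\chi_e\mid X_v]=0$. For $F\subseteq E$, put
\begin{equation*}
W_F=\prod_{e\in F}(1+\chi_e),\qquad Z(F)=\Ex W_F,\qquad P_F\propto W_F\prod_vb_v.
\end{equation*}
Thus $P_F$ is the model in which the edges outside $F$ are replaced by their fixed-point messages. We have $Z(\emptyset)=1$, $P_E=P$ and $Z=Z_{\rm Bethe}\,Z(E)$, where the explicit constant $Z_{\rm Bethe}$ is the Bethe approximation.

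Any non-zero message is proportional to $R^*_{u\to v}(1+\nu_{u\to v})$ for a unique $\nu_{u\to v}$ with $\Ex\nu_{u\to v}(X_v)=0$. In these coordinates, the update is
\begin{equation}\label{eq:bp}
\nu_{u\to v}(y)\gets\frac{\Ex\left[\chi_{uv}(X_u,y)\prod_{z\ne v}(1+\nu_{z\to u}(X_u))\right]}{\Ex\left[\prod_{z\ne v}(1+\nu_{z\to u}(X_u))\right]}.
\end{equation}
For $B\ge1$ and $0<\rho<1$, call the model \textit{$(B,\rho)$-convergent} if it has a positive fixed point such that:
\begin{itemize}
\item $1+\chi_e\le B$ for every edge; and
\item from every non-negative initialisation, every non-zero message after $k\ge1$ iterations has $\|\nu\|_\infty\le B\rho^k$.
\end{itemize}
The first condition holds whatever the biases if the entries of each $A_e$ lie within a constant factor of each other. The second concerns only the given biases.

\begin{theorem}\label{the:main}
For all $q,\Delta,B$ and $\rho<1$, there are $g_0,C,c>0$ such that the following hold for every $(B,\rho)$-convergent model of girth $g\ge g_0$ and every $\varepsilon\in(0,1/2)$.
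\begin{enumerate}
\item An exact sample from $P$ can be drawn in expected time $Cn$.
\item A deterministic algorithm computes $Z$ within a factor $\ee^{\pm\varepsilon}$ in time $(n/\varepsilon)^C$. It also computes the mean under $P$ of any $[-1,1]$-valued function of $k$ labels, within $\pm\varepsilon$, in time $(2^k/\varepsilon)^C$.
\item $|\ln Z-\ln Z_{\rm Bethe}|\le Cn\ee^{-cg}$, and for every vertex $u$ and label $x$,
\begin{equation*}
\sum_{v,y}\left|\frac{\partial P[x_u=x]}{\partial\ln a_v(y)}-\frac{\partial b_u(x)}{\partial\ln a_v(y)}\right|\le C\ee^{-cg}.
\end{equation*}
\end{enumerate}
\end{theorem}

The algorithms take $R^*$ as input and use exact arithmetic. Section \ref{sec:lim} explains how an approximate fixed point can be used. All constants below depend only on $q,\Delta,B,\rho$.

\subsection{The backward pass}
For a non-backtracking walk $\gamma=(v_0,\dots,v_k)$ of length $|\gamma|=k\ge1$, let $\chi_\gamma(x,y)$ be the product of the $\chi_e$ along $\gamma$, with end labels $x,y$ and averaged over independent labels at the intermediate positions. Let $\kappa(\gamma)=\|\chi_\gamma\|_\infty$. This quantity is unchanged by reversing $\gamma$ and is submultiplicative under concatenation. The kernels $\chi_\gamma$ describe the linearisation of \eqref{eq:bp}, so the next lemma says that the backward pass converges absolutely.

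\begin{lemma}\label{lem:back}
There are constants $\lambda>1$ and $\kappa_0\ge1$ such that, if the girth is large enough,
\begin{equation*}
\sum_{\gamma\text{ starting at }v}\kappa(\gamma)\lambda^{|\gamma|}\le\kappa_0\qquad\text{for every }v.
\end{equation*}
\end{lemma}
The proof is in Appendix \ref{app:back}.

\subsection{Removing a single edge}
We use constants $t$, $L>2t+1$ and $K\ge2$, chosen in this order, and assume $g>2(K+t)+2$. Distances are measured in $G$. The algorithms keep a multiset $S$ of vertices called \textit{seeds}. Only labels within distance $t$ of a seed will have been revealed.

Let $e=uv\in F$ have both ends at distance at least $L$ from $S$. Grow a tree away from $e$ along the edges of $F$, with $u$ and $v$ at depth zero. Stop each path when it reaches depth $K$ or distance $2t$ from $S$, and call the vertex reached a \textit{bud}. Then attach to each bud its descendants in $F$ for $t$ more levels. The vertices exactly $t$ levels below a bud are its \textit{leaves}, and all other vertices of the tree are \textit{interior}. Interior vertices are further than $t$ from $S$, and all their edges in $F$ belong to the tree.

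Given a set $U$ of buds and labels $x$ for the leaves, delete every bud outside $U$ together with its descendants. Do the same to any bud whose branch has weight zero under $x$. Let $\Phi(U,x)$ be the weight of the remaining tree with $e$ divided by its weight without $e$, both averaged over the interior labels. Writing $\Phi(x)$ when $U$ contains all the buds, we have
\begin{equation}\label{eq:ratio}
\Ex[W_F\mid\text{non-interior labels}]=\Phi(X)\,\Ex[W_{F-e}\mid\text{non-interior labels}].
\end{equation}
Both sides vanish if some branch has weight zero.

For a function $\Psi(U,x)$, define
\begin{equation*}
\widehat\Psi(U,x)=\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}\Psi(U',x),\qquad
\|\Psi\|=\sum_U\ee^{|U|}\max_x|\widehat\Psi(U,x)|.
\end{equation*}
This norm is submultiplicative, since $\widehat{\Psi\Psi'}(U)=\sum_{U_1\cup U_2=U}\widehat\Psi(U_1)\widehat{\Psi'}(U_2)$. For $\Psi=\Phi$ or $\Psi=1/\Phi$, we have $\Psi(x)=1+\sum_{U\ne\emptyset}\widehat\Psi(U,x)$, and the term indexed by $U$ depends only on the leaves of the buds in $U$.

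\begin{lemma}\label{lem:edge}
There are a constant $t$ and weights $w(\gamma)\ge0$, unchanged by reversal, with $\sum_{\gamma\text{ starting at }z}w(\gamma)\lambda^{|\gamma|}\le2\kappa_0$ for every $z$, such that for all $L,K,F,e,S$ as above, $\Phi$ is well defined and
\begin{equation*}
\|\Phi-1\|,\ \|1/\Phi-1\|\le\min\{D(e,S),1/2\}.
\end{equation*}
Here $D(e,S)$ is the total weight of the walks from $u$ which either have length $K-1$ or end within distance $2t+1$ of $S$.
\end{lemma}
The proof is in Appendix \ref{app:edge}. It is important that $t$ does not depend on $L$ or $K$.

\subsection{Isolating the seeds}
At most $N=\Delta^{L+2}$ edges meet a ball of radius $L$. Choose $L$ and then $K$ so that
\begin{equation}\label{eq:const}
2\kappa_0\Delta^{2t+3}\lambda^{-(L-2t-1)}\le\frac1{16},\qquad
\delta:=2\kappa_0\lambda^{-(K-1)}\le\frac1{64N}.
\end{equation}
In particular, $D(e,\emptyset)\le\delta$. Let $\mathcal B(S)$ be the set of vertices within distance $L$ of $S$. An \textit{isolation} repeats the following step while $F$ has an edge leaving $\mathcal B(S)$: remove one such edge, chosen by a fixed rule, and add some set $U$ of its buds to $S$. The two algorithms differ only in how they choose $U$. The process ends because $F$ shrinks. At the end, every removed edge meets $\mathcal B(S)$, and no edge of $F$ leaves it.

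\begin{lemma}\label{lem:iso}
Suppose an isolation removes the edges $e_i$ when the seeds are $S_i$, and ends with seeds $S$. Then $\sum_iD(e_i,S_i)\le|S|/8$.
\end{lemma}

\pf There are at most $N|S|$ removals, so the walks of length $K-1$ contribute at most $\delta N|S|\le|S|/64$. Every other walk counted in $D(e_i,S_i)$ ends within distance $2t+1$ of some $s\in S_i$. Its length is at least $L-2t-1$, because $e_i$ is at distance at least $L$ from $S_i$. For a given $s$, there are at most $\Delta^{2t+2}$ possible end vertices. By reversal, the walks of such lengths ending at one vertex have total weight at most $2\kappa_0\lambda^{-(L-2t-1)}$. Each walk is counted for at most $\Delta$ edges $e_i$. By \eqref{eq:const}, each seed thus contributes at most $1/16$. \done

\subsection{Deterministic counting}
Let $\varphi$ be a function of the labels within distance $t$ of $S$. It does not involve interior labels, so \eqref{eq:ratio} gives
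\begin{equation}\label{eq:step}
\Ex[\varphi W_F]=\Ex[\varphi W_{F-e}]+\sum_{U\ne\emptyset}\Ex\left[\varphi\,\widehat\Phi(U,X)\,W_{F-e}\right].
\end{equation}
The term indexed by $U$ has the same form as the left side, with $U$ added to the seeds. Starting from $(\varphi,S_0,F)$, apply \eqref{eq:step} along all possible isolations. Each history $h$ ends with a function $\varphi_h$ and $s_h$ seeds. Its term factors over the isolated region and the rest of the graph, so
\begin{equation}\label{eq:expand}
\Ex[\varphi W_F]=\sum_h\Ex[\varphi_hW_{I_h}]\,Z(O_h).
\end{equation}
Here $I_h$ is the set of surviving edges inside the region, and $O_h$ is the set of edges of $F$ that do not meet it. Both $|I_h|$ and $|F\setminus O_h|$ are at most $Ns_h$.

Give a partial history the weight $\|\varphi\|_\infty\exp(|S|-\sum_iD(e_i,S_i))$, using its current function and seeds. By Lemma \ref{lem:edge}, a step multiplies the total weight by at most $(1+D)\ee^{-D}\le1$. Lemma \ref{lem:iso} therefore gives
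\begin{equation}\label{eq:tail}
\sum_h\|\varphi_h\|_\infty\ee^{s_h/2}\le\ee^{|S_0|}\|\varphi\|_\infty.
\end{equation}
Now take any $e\in F$. Apply \eqref{eq:step} with $\varphi=1$ and no seeds, then expand each term with $U\ne\emptyset$ by \eqref{eq:expand}. This yields
\begin{equation}\label{eq:rec}
Z(F)=Z(F-e)+\sum_h\Ex[\varphi_hW_{I_h}]\,Z(O_h),\qquad\sum_h\|\varphi_h\|_\infty\ee^{s_h/2}\le\delta,
\end{equation}
where $s_h\ge1$ and $I_h,O_h\subseteq F-e$.

We claim that $Z(F)>0$ and that
\begin{equation}\label{eq:ind}
r(F,e):=\ln\frac{Z(F)}{Z(F-e)}\in[-2\delta,2\delta].
\end{equation}
Assume this for smaller edge sets. As $2\delta N\le1/32$, both $Z(I_h)$ and $Z(O_h)/Z(F-e)$ are at most $\ee^{s_h/32}$. Since $W_{I_h}\ge0$, we also have $|\Ex[\varphi_hW_{I_h}]|\le\|\varphi_h\|_\infty Z(I_h)$. Hence \eqref{eq:rec} gives $|Z(F)/Z(F-e)-1|\le\delta$, which proves the claim by induction. Taking $K$ as large as the girth permits and summing over the edges proves the first bound in part 3 of Theorem \ref{the:main}. Everywhere else, $K$ is a constant.

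We estimate $r(F,e)$ with an integer budget $\ell\ge0$. If $\ell=0$, return zero. Otherwise, divide \eqref{eq:rec} by $Z(F-e)$ and keep the histories with $s_h\le\ell$. Compute $\Ex[\varphi_hW_{I_h}]$ by enumeration. Write $\ln(Z(F-e)/Z(O_h))$ as a sum of at most $Ns_h$ values of $r$, and estimate each with budget $\ell-s_h$. Clip the resulting ratio to $[1-\delta,1+\delta]$ and return its logarithm.

The error is at most $2\delta\ee^{-\ell/4}$, by induction on $\ell$. Indeed, a discarded history changes the ratio by at most $\|\varphi_h\|_\infty\ee^{s_h/16}$, and a retained one by at most
\begin{equation*}
\|\varphi_h\|_\infty\ee^{s_h/16}\cdot\frac{s_h}{32}\,\ee^{-(\ell-s_h)/4}.
\end{equation*}
In both cases this is at most $\|\varphi_h\|_\infty\ee^{s_h/2}\ee^{-\ell/4}$. By \eqref{eq:rec}, the ratio is within $\delta\ee^{-\ell/4}$, and the logarithm at most doubles the error.

A history with $s$ seeds has at most $Ns+1$ steps, each with a bounded number of choices. There are therefore $\ee^{O(s)}$ such histories, and each enumeration costs $\ee^{O(s)}$. The running time obeys $T(\ell)\le\ee^{O(\ell)}+\sum_{s=1}^\ell\ee^{O(s)}T(\ell-s)$, so $T(\ell)=\ee^{O(\ell)}$. Taking $\ell=O(\ln(n/\varepsilon))$ and adding the edges one at a time gives $Z$.

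For a function $\varphi$ of $k$ labels, take their vertices as the seeds $S_0$ and divide \eqref{eq:expand}, with $F=E$, by $Z(E)$. By \eqref{eq:tail}, the same truncation has error at most $\ee^{k-\ell/4}$. This proves part 2. \done

\subsection{Exact sampling}\label{sec:sample}
The sampler holds an edge set $F$, seeds $S$ and a labelling $x$. Its \textit{record} consists of all the sets $U$ chosen and all the labels revealed so far. It maintains the following invariant: given the record, $x$ has the law $P_F$ conditioned on the labels within distance $t$ of $S$, which have all been revealed.

We first show how to add or remove an edge $e$ at distance at least $L$ from $S$, changing $F$ to $F'$. Build $\Phi$ from the larger of the two edge sets. Let $\Psi=\Phi$ for a removal and $\Psi=1/\Phi$ for an addition. By \eqref{eq:ratio}, the non-interior labels have density proportional to $\Psi(x)$ with respect to their conditional law under $P_{F'}$. For $U\ne\emptyset$, let $n_U=\max_x|\widehat\Psi(U,x)|$. Then $\Psi(x)$ is the sum of the non-negative terms
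\begin{equation*}
p_\emptyset=1-\sum_{U\ne\emptyset}n_U,\qquad p_U(x)=n_U+\widehat\Psi(U,x).
\end{equation*}
The update has three steps:
\begin{enumerate}
\item Choose $U$ with probability $p_U(x)/\Psi(x)$.
\item Redraw the interior labels from $P_{F'}$ given the other labels.
\item Add $U$ to the seeds and reveal all labels within distance $t$ of $U$.
\end{enumerate}
Given $U$, the labelling after the second step has density proportional to $p_U$ with respect to the conditioned $P_{F'}$. The third step reveals every label on which $p_U$ depends, so the invariant is restored. The update takes constant time. Since $\Psi\ge1/2$, each $U\ne\emptyset$ has probability at most $4n_U$, whatever $x$ is. Thus the mean of $\ee^{|U|}1_{U\ne\emptyset}$ is at most $4D(e,S)$.

Start with $F=\emptyset$, no seeds, and independent labels $x_v\sim b_v$. A \textit{round} adds one missing edge. If this creates seeds, it runs an isolation using the update above. It then deletes all edges inside $\mathcal B(S)$, redraws the labels there independently from the $b_v$, and discards the seeds. After the isolation, the labels outside $\mathcal B(S)$ are independent of those inside, so the invariant holds again with no seeds. Stop when $F=E$. This event is determined by the record, so the output has law exactly $P$.

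During an isolation, $\exp(|S|-4\sum_iD(e_i,S_i))$ is a supermartingale. By Lemma \ref{lem:iso}, the final seeds of a round satisfy, given the past,
\begin{equation}\label{eq:round}
\mathbb E\left[\ee^{|S|/2}1_{S\ne\emptyset}\right]\le4\delta,
\end{equation}
where $\mathbb E$ averages over the run of the algorithm. A round gains one edge and loses at most $N|S|$, and the expected loss is at most $4\delta N\le1/16$. By optional stopping, the expected number of rounds is at most $2|E|$. Each has bounded expected cost, which proves part 1. \done

\subsection{Accuracy of the derivatives}
The true derivative in part 3 is the covariance of the events $x_u=x$ and $x_v=y$ under $P$. By Lemma \ref{lem:back} and the implicit function theorem, the fixed point is differentiable, and linearising \eqref{eq:bp} gives
\begin{equation*}
\frac{\partial b_u(x)}{\partial\ln a_v(y)}=1_{u=v}\,b_u(x)\left(1_{x=y}-b_u(y)\right)+b_u(x)b_v(y)\sum_{\gamma\text{ from }u\text{ to }v}\chi_\gamma(x,y).
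\end{equation*}
Fix $1\le m\le g/8$. Walks longer than $m$ contribute $O(\lambda^{-m})$ in total.

Suppose that $v$ is within distance $m$ of $u$, and condition on the labels further than $\lfloor g/4\rfloor$ from the shortest path between them. The remaining vertices form a tree. The labels on the path have law proportional to $\prod b_z\prod(1+\chi_e)$ times $O(m)$ incoming factors $1+\nu$, each with $\|\nu\|_\infty=O(\rho^{g/4})$. Hence the true covariance differs from the term for this path (the first term, if $u=v$) by $O(m\rho^{g/4})$. Summing over such $v$ gives $O(m\Delta^m\rho^{g/4})$.

For distant $v$, start from a sample of $P$ conditioned on $x_u=x$. Make $u$ a seed and reveal the labels within distance $t$. Isolate and redraw as above, then run rounds until $F=E$. The result has law $P$. The first isolation has $\mathbb E\,\ee^{|S|/2}\le\ee$. By \eqref{eq:round}, the later increments $N|S|-1$ have conditional mean at most $-15/16$ and a bounded exponential moment. The total number $M$ of updates therefore has an exponential tail. Only $O(1+M)$ labels change, all within distance $O(1+M)$ of $u$. This coupling bounds the sum of the absolute covariances beyond distance $m$ by $O(\ee^{-c'm})$ for some $c'>0$. Taking $m$ to be a small multiple of $g$ completes the proof of Theorem \ref{the:main}. \done

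\section{Potts models and colourings}\label{sec:potts}
The $q$-state Potts model without biases has $A(x,x)=\beta\ge0$ and $A(x,y)=1$ for $x\ne y$. The value $\beta=0$ gives uniform proper colourings. \textit{Uniqueness} on the $\Delta$-regular tree means that the law of the root, given the labels at depth $k$, tends to the uniform law as $k\to\infty$, uniformly over those labels.

\begin{corollary}\label{cor:potts}
Suppose that uniqueness holds on the $\Delta$-regular tree and that $(\Delta-1)|1-\beta|<q-1+\beta$. Then the conclusions of Theorem \ref{the:main} hold on all graphs of maximum degree at most $\Delta$ and girth at least $g_0(q,\Delta,\beta)$.
\end{corollary}

\pf Uniform messages form a fixed point with $1+\chi_e\le q$. After one iteration, each non-zero message is a mixture of rows of $A$. By multilinearity, later messages are mixtures of those produced by labellings of a level of the computation tree. A missing neighbour acts as a full branch with uniform initial messages. Uniqueness thus gives convergence to the fixed point, uniformly over graphs and initialisations. On functions of mean zero, $\chi_e$ acts as multiplication by $(\beta-1)/(q-1+\beta)$. The assumed inequality makes \eqref{eq:bp} a contraction in a fixed neighbourhood of zero, so the rate is geometric. \done

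Jonasson \cite{jonasson} proved uniqueness for colourings when $q\ge\Delta+1$, which is also the inequality above at $\beta=0$. This gives the following.

\begin{corollary}
For all $\Delta\ge3$ and $q\ge\Delta+1$, there is $g_0$ such that the proper $q$-colourings of graphs of maximum degree at most $\Delta$ and girth at least $g_0$ can be sampled exactly in linear expected time and counted by a deterministic fully polynomial approximation scheme.
\end{corollary}

For $0<\beta<1$, the inequality is $\beta>1-q/\Delta$. Uniqueness is known throughout this range for $q=3$ \cite{ggy}, for $q=4$ and $\Delta\ge5$ \cite{bbr}, and for each $q\ge5$ when $\Delta$ is large \cite{bbbr}. Corollary \ref{cor:potts} reaches the threshold in all these cases. On the other side, for even $q\ge4$ and $\beta<1-q/\Delta$, there is no fully polynomial randomised approximation scheme on triangle-free $\Delta$-regular graphs unless $\mathrm{NP}=\mathrm{RP}$ \cite{gsv}.

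\section{Higher-order models and image lattices}\label{sec:other}
\subsection{Hypergraph independent sets}
An independent set of a hypergraph is a set of vertices containing no whole hyperedge. Rapid mixing is known on linear $k$-uniform hypergraphs up to degrees of order $2^k/k^2$ \cite{hsz}. For large girth, Theorem \ref{the:main} gains a factor of order $k$.

\begin{corollary}\label{cor:hyper}
If $(\Delta-1)(k-1)<2^k-2$, the conclusions of Theorem \ref{the:main} hold for uniform independent sets in $k$-uniform hypergraphs of maximum degree at most $\Delta$ whose incidence graph has girth at least $g_0(k,\Delta)$.
\end{corollary}

\pf Label each hyperedge by one of its $2^k-1$ allowed tuples. Two iterations of LBP map the occupation probabilities sent by vertices to $p=o/(1+o)$, where $o=\prod_f(1-\prod_{j\in f}p_j)$. The outer product is over at most $\Delta-1$ other hyperedges, and the inner one is over their $k-1$ other vertices. Thus $p\le1/2$ after a bounded number of iterations. In this range,
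\begin{equation*}
\left|\frac{\partial p}{\partial p_j}\right|\le\frac14\cdot\frac{2^{2-k}}{1-2^{1-k}}=\frac1{2^k-2},
\end{equation*}
so the update is a contraction in the maximum norm. The fixed-point probabilities are bounded away from zero and one, which bounds $\chi_e$ and converts the contraction into a bound on $\nu$. \done

This example also shows that the girth assumption cannot simply be dropped. Without it, approximate counting is NP-hard for $\Delta\ge5\cdot2^{k/2}$ \cite{bgggs}. For large $k$, this lies well inside the range where LBP converges.

\subsection{Image lattices}
Lattices have short cycles, but their balls grow slowly, and the sampler can use this in place of Lemma \ref{lem:edge}. Here $P_F$ denotes the model with the interaction terms outside $F$ deleted.

\begin{theorem}
Let $G$ be a subgraph of $\mathbb Z^d$, and fix $q$, $B$ and $\rho<1$. Suppose that for all $F\subseteq E$, $e\in E\setminus F$ and $r\ge B$, the mean of $A_e$ under $P_F$, given feasible labels at distance at least $r$ from $e$, is positive and varies with those labels by a factor of at most $1+B\rho^r$. Then $P$ can be sampled exactly in linear expected time.
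\end{theorem}

\pf Take the interior to be the vertices at distance less than $r$ from $e$, and use one end of $e$ as the only bud. Put $t=r+1$ and $L=2r+2$. Let $\Phi(x)$ be the conditional mean divided by its minimum, with $\Phi=1$ on infeasible labels and for $U=\emptyset$. Then \eqref{eq:ratio} holds up to a constant factor, and the norm bounds of Lemma \ref{lem:edge} hold with $D=\delta=\ee B\rho^r$. We may take $N=O(r^d)$, so $\delta\le1/(64N)$ for a large constant $r$. An isolation has at most $N|S|$ steps, which gives Lemma \ref{lem:iso}. Section \ref{sec:sample} now applies, with $b_v\propto a_v$. \done

\section{Discussion}
Theorem \ref{the:main} turns a geometric convergence guarantee for LBP into a guarantee about the true distribution. For the CRF layers of \cite{baxter} on graphs of large girth, it shows that the backward pass approximates the exact Jacobian in the maximum row-sum norm. It also applies outside constraints of that kind, which must hold for every choice of biases. Neither algorithm computes conditional marginals after many labels have been fixed, and this is why strong spatial mixing is not needed.

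\subsection{Limitations}\label{sec:lim}
The required girth and the constants are large, so the algorithms are of theoretical interest. Lemma \ref{lem:back} is proved by contradiction and gives no explicit constants, although they can be computed directly for Potts models. We do not prove that Glauber dynamics mixes rapidly. The hardness result quoted in Section \ref{sec:potts} is stated for triangle-free graphs, and we have not extended it to larger girth.

For Potts models the fixed point is known exactly. In general, $O(\ln(1/\xi))$ iterations give it to relative error $\xi$. Each value of $\Phi$ is a ratio of non-negative sums over a bounded tree, so it changes by $O(\xi)$. A sampling update then changes by $O(\xi)$ in total variation, and an estimate with budget $\ell$ changes by $\xi\ee^{O(\ell)}$. Taking $\xi=(\varepsilon/n)^{O(1)}$ preserves the approximation scheme and gives a sampler with total variation error $\varepsilon$.

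\subsection{Future work}
Strongly regularised CRFs can have several fixed points. With arbitrary biases, the binary case is equivalent to counting independent sets in bipartite graphs \cite{gj}, for which Liu and Yin \cite{ly} give a subexponential algorithm. When one stable fixed point dominates, it may be enough for LBP to converge from typical boundary labels. To use this, the maximum in our norm would have to be replaced by a bound on the probability that many buds are atypical at once.

\section{Conclusions}
On bounded-degree graphs of large constant girth, geometric convergence of parallel LBP implies exact sampling in linear expected time, deterministic approximate counting in polynomial time, and accurate derivatives. For proper colourings, this makes sampling and counting tractable throughout the uniqueness regime.

\begin{thebibliography}{99}
\bibitem{pearl} J.~Pearl, \emph{Probabilistic Reasoning in Intelligent Systems}. Morgan Kaufmann, 1988.
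\bibitem{tj} S.~Tatikonda and M.~I. Jordan, ``Loopy belief propagation and Gibbs measures,'' in \emph{UAI}, 2002.
\bibitem{mk} J.~M. Mooij and H.~J. Kappen, ``Sufficient conditions for convergence of the sum-product algorithm,'' \emph{IEEE Trans. Inf. Theory}, 2007.
\bibitem{baxter} J.~S.~H. Baxter, ``DeepFlow: Two convergent differentiable approaches for pairwise conditional random fields,'' arXiv:2610.16546, 2026.
\bibitem{weitz} D.~Weitz, ``Counting independent sets up to the tree threshold,'' in \emph{STOC}, 2006.
\bibitem{sly} A.~Sly, ``Computational transition at the uniqueness threshold,'' in \emph{FOCS}, 2010.
\bibitem{gsv} A.~Galanis, D.~\v{S}tefankovi\v{c}, and E.~Vigoda, ``Inapproximability for antiferromagnetic spin systems in the tree nonuniqueness region,'' \emph{J. ACM}, 2015.
\bibitem{clmm} Z.~Chen, K.~Liu, N.~Mani, and A.~Moitra, ``Strong spatial mixing for colorings on trees and its algorithmic applications,'' in \emph{FOCS}, 2023.
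\bibitem{cfgzz} X.~Chen, W.~Feng, H.~Guo, X.~Zhang, and Z.~Zou, ``Deterministic counting from coupling independence,'' in \emph{FOCS}, 2025.
\bibitem{jonasson} J.~Jonasson, ``Uniqueness of uniform random colorings of regular trees,'' \emph{Statist. Probab. Lett.}, 2002.
\bibitem{bgggs} I.~Bez\'akov\'a, A.~Galanis, L.~A. Goldberg, H.~Guo, and D.~\v{S}tefankovi\v{c}, ``Approximation via correlation decay when strong spatial mixing fails,'' \emph{SIAM J. Comput.}, 2019.
\bibitem{bg} A.~Bandyopadhyay and D.~Gamarnik, ``Counting without sampling: Asymptotics of the log-partition function for certain statistical physics models,'' \emph{Random Structures Algorithms}, 2008.
\bibitem{efthymiou} C.~Efthymiou, ``A simple algorithm for sampling colorings of $G(n,d/n)$ up to the Gibbs uniqueness threshold,'' \emph{SIAM J. Comput.}, 2016.
\bibitem{cc} M.~Chertkov and V.~Y. Chernyak, ``Loop series for discrete statistical models on graphs,'' \emph{J. Stat. Mech.}, 2006.
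\bibitem{midha} S.~Midha, G.~M. Sommers, J.~Tindall, and D.~A. Abanin, ``Belief propagation and tensor network expansions for many-body quantum systems: Rigorous results and fundamental limits,'' arXiv:2604.03228, 2026.
\bibitem{wjw} M.~J. Wainwright, T.~S. Jaakkola, and A.~S. Willsky, ``Tree-based reparameterization framework for analysis of sum-product and related algorithms,'' \emph{IEEE Trans. Inf. Theory}, 2003.
\bibitem{fh} J.~A. Fill and M.~Huber, ``The randomness recycler: A new technique for perfect sampling,'' in \emph{FOCS}, 2000.
\bibitem{fgy} W.~Feng, H.~Guo, and Y.~Yin, ``Perfect sampling from spatial mixing,'' \emph{Random Structures Algorithms}, 2022.
\bibitem{dobrushin} R.~L. Dobrushin, ``Estimates of semi-invariants for the Ising model at low temperatures,'' in \emph{Topics in Statistical and Theoretical Physics}. AMS, 1996.
\bibitem{ggy} A.~Galanis, L.~A. Goldberg, and K.~Yang, ``Uniqueness for the 3-state antiferromagnetic Potts model on the tree,'' \emph{Electron. J. Probab.}, 2018.
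\bibitem{bbr} D.~de~Boer, P.~Buys, and G.~Regts, ``Uniqueness of the Gibbs measure for the 4-state anti-ferromagnetic Potts model on the regular tree,'' \emph{Combin. Probab. Comput.}, 2023.
\bibitem{bbbr} F.~Bencs, D.~de~Boer, P.~Buys, and G.~Regts, ``Uniqueness of the Gibbs measure for the anti-ferromagnetic Potts model on the infinite $\Delta$-regular tree for large $\Delta$,'' \emph{J. Stat. Phys.}, 2023.
\bibitem{hsz} J.~Hermon, A.~Sly, and Y.~Zhang, ``Rapid mixing of hypergraph independent sets,'' \emph{Random Structures Algorithms}, 2019.
\bibitem{gj} L.~A. Goldberg and M.~Jerrum, ``The complexity of ferromagnetic Ising with local fields,'' \emph{Combin. Probab. Comput.}, 2007.
\bibitem{ly} J.~Liu and Y.~Yin, ``Approximating \#BIS in $\exp(\widetilde O(n^{1/3}))$ time,'' arXiv:2611.06657, 2026.
\end{thebibliography}

\appendices
\section{Supplement for Lemma \ref{lem:back} (Convergence of the Backward Pass)}\label{app:back}
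We first expand \eqref{eq:bp}. Let the incoming messages $\nu_z$ have norms summing to $s\le1/2$. Then $\prod_z(1+\nu_z)$ is within $s^2$ of $1+\sum_z\nu_z$, and its mean is within $s^2$ of one. Therefore
\begin{equation}\label{eq:taylor}
\frac{\prod_z(1+\nu_z)}{\Ex\prod_z(1+\nu_z)}=1+\sum_z\nu_z+Q,\qquad\|Q\|\le4s^2.
\end{equation}
The outgoing message is the kernel $\chi_{uv}$ applied to $\sum_z\nu_z+Q$. This holds in the maximum norm and also in the norm of Lemma \ref{lem:edge}, since both are submultiplicative and neither is increased by averaging.

Let $J_k$ be the supremum of $\sum\kappa(\gamma)$, summed over the walks of length $k$ from one vertex, among all $(B,\rho)$-convergent models of girth greater than $2k$. Then $J_k\le(\Delta B)^k$ and $J_{k+l}\le J_kJ_l$. It is enough to show that $J_k<1$ for some $k$, since the lemma then follows by cutting walks into pieces of length $k$.

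Suppose not. By Fekete's lemma, $\mu=\lim J_k^{1/k}$ satisfies $\mu\ge1$ and $J_k\ge\mu^k$. Fix $\Lambda>\mu$ with $(\mu/\Lambda)^2>\rho$, and fix $C_1$ with $J_k\le C_1\Lambda^k$ for all $k$. Take a model of girth greater than $2k+2$ and a vertex $v$ attaining at least $J_{k+1}/2$. By the pigeonhole principle, there are an edge $vu$, a label $x$, labels $y_\gamma$ and signs $\epsilon_\gamma$ such that
\begin{equation*}
\sum_\gamma\epsilon_\gamma\chi_\gamma(x,y_\gamma)\ge\frac{\mu^{k+1}}{2q\Delta},
\end{equation*}
where the sum is over walks of length $k+1$ beginning with $vu$. Their last edges are distinct. Initialise the message towards $v$ on the last edge $e$ of $\gamma$ to $\nu=\tau\epsilon_\gamma\chi_e(\cdot,y_\gamma)$, and all others to zero. This is a valid initialisation for $0<\tau\le1/B$.

Let $\alpha_j$ be the largest norm, after $j$ iterations, of a message on which the $k$-th iterate of $\nu_{u\to v}$ depends. While these norms are small, unrolling \eqref{eq:taylor} gives
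\begin{equation*}
\alpha_j\le\tau J_{j+1}+4\Delta^2\sum_{i<j}J_{j-i}\alpha_i^2,
\end{equation*}
and the sum bounds the difference from the linearised iteration. Suppose that $\tau\Lambda^k$ is below a small constant. Since $\Lambda>1$, induction on $j\le k$ shows that $\alpha_j\le2C_1\tau\Lambda^{j+1}$ and that this difference is at most $C_2\tau^2\Lambda^{2j}$, with $C_2$ independent of $k$. After $k$ iterations,
\begin{equation*}
\nu_{u\to v}(x)\ge\frac{\tau\mu^{k+1}}{2q\Delta}-C_2\tau^2\Lambda^{2k}.
\end{equation*}
Take $\tau=c_1\mu^k\Lambda^{-2k}$ with $c_1$ a small constant. The right side is then at least a positive constant times $(\mu/\Lambda)^{2k}$. For large $k$ this exceeds $B\rho^k$, a contradiction. \done

\section{Supplement for Lemma \ref{lem:edge} (Removing a Single Edge)}\label{app:edge}
Put $\sigma=1/(18B\kappa_0)$ and $\eta=4\sigma$, and choose $t\ge1$ so that $\ee\Delta B\rho^t\le\sigma/(4\kappa_0)$. Define
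\begin{equation*}
w(\gamma)=\sum_{j\ge1}\ \sum_{\gamma=\gamma_1\cdots\gamma_j}\eta^{j-1}\kappa(\gamma_1)\cdots\kappa(\gamma_j),
\end{equation*}
summing over all ways to cut $\gamma$ into consecutive non-empty walks. These weights are unchanged by reversal. As $\eta\kappa_0\le1/2$, Lemma \ref{lem:back} gives $\sum_\gamma w(\gamma)\lambda^{|\gamma|}\le2\kappa_0$ for the walks from any vertex.

Consider the messages directed towards $e$ as functions of $U$, of the leaf labels and of their own argument. Their norms take the maximum over this argument as well.

Start with a bud in $U$ whose branch has non-zero weight. Its message is the result of $t$ iterations of LBP on the full graph $G$. To see this, let each leaf send the row of $A$ given by its label, and start all other messages at $R^*$. Each edge outside $F$ that enters the branch then carries $R^*$, as required. Thus the message is at most $B\rho^t$ in absolute value. It is zero when the bud is deleted, so its norm is at most $\ee B\rho^t$.

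Call a vertex of the tree \textit{inner} if it is neither a bud nor below one. For an inner vertex $z$, let $s_z$ be the sum of the norms of the messages from its children, and let $\theta_z\le\sigma/(4\kappa_0)$ be the part coming from buds. Write $\gamma_{zz'}$ for the path from $z$ to $z'$. Unrolling \eqref{eq:taylor} gives
\begin{equation}\label{eq:unroll}
s_z\le\theta_z+\sum_{z'\text{ inner, below }z}\kappa(\gamma_{zz'})\left(\theta_{z'}+4s_{z'}^2\right),
\end{equation}
provided that $s_{z'}\le1/2$ below $z$. By induction from the bottom, $s_z\le\sigma/2+4\kappa_0\sigma^2\le\sigma$ everywhere. In particular, no normalising constant at an inner vertex vanishes, so $\Phi$ is well defined.

Now use $4s_{z'}^2\le\eta\theta_{z'}+\eta(s_{z'}-\theta_{z'})$ and substitute \eqref{eq:unroll} into itself. No child of $u$ is a bud, so
\begin{equation*}
s_u\le(1+\eta)\sum_{z\text{ inner, below }u}w(\gamma_{uz})\,\theta_z\le D(e,S).
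\end{equation*}
The last inequality holds because $(1+\eta)\theta_z\le1$, and the parent of a bud is either at depth $K-1$ or within distance $2t+1$ of $S$.

Finally, let $H_u$ and $H_v$ be the normalised products \eqref{eq:taylor} at the two ends of $e$. The conditional means of $\chi_e$ vanish, so
\begin{equation*}
\Phi-1=\Ex\left[\chi_e(X_u,X_v)\,(H_u-1)(H_v-1)\right].
\end{equation*}
Since $\|H_z-1\|\le3s_z$ and $|\chi_e|\le B$, we get $\|\Phi-1\|\le9Bs_us_v\le s_u/2$. The geometric series gives $\|1/\Phi-1\|\le s_u$. As $s_u\le\min\{D(e,S),\sigma\}$, the lemma follows. \done

\end{document}
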